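\documentclass[12pt]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A sharp condition for the parabolic approximation of Nash equilibria}
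\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Nash equilibria of the $N$ functionals
$$
f_j(v)=\int_\Omega H_j(\nabla v_j)+F_j(v)-h_jv_j\;dx
$$
and the parabolic system in which each player descends along his or her own gradient. Awi, Hynd and Mawi proved that this flow converges to a unique equilibrium when the coupling $(\partial_{z_1}F_1,\dots,\partial_{z_N}F_N)$ is monotone. We find all connected Lipschitz couplings with this property in dimensions $d\ge2$. The conclusion holds for every choice of $H_j$ and $h_j$ if and only if the coupling is monotone with respect to a weighted $\ell^p$ norm for some $p\in[1,\infty]$, and no exponent can be left out. If the coupling is not of this type and has no weighted potential, then for suitable data and speeds the flow has a periodic solution whose Ces\`aro mean does not converge to an equilibrium. As an application, we characterize the irreducible linear reactions that no inhomogeneous diffusion can destabilize.
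\end{abstract}

\section{Introduction}
We begin by describing the games to be studied. Let $\Omega\subset\R^d$ be a bounded domain with smooth boundary. Each of $N\ge2$ players selects a function $v_j\in H^1_0(\Omega)$, and player $j$ then pays
\be\label{costs}
f_j(v)=\int_\Omega H_j(\nabla v_j)+F_j(v)-h_jv_j\;dx,
\ee
where $v=(v_1,\dots,v_N)$. We call $v$ a {\it Nash equilibrium} if no player can lower this cost by changing only his or her own component. Define the {\it coupling} $a:\R^N\to\R^N$ by
$$
a(z):=(\partial_{z_1}F_1(z),\dots,\partial_{z_N}F_N(z)).
$$
When $H_j$ is convex and $F_j$ is convex in $z_j$, the Nash equilibria are the stationary solutions of
\be\label{flow}
\begin{cases}
\partial_tu_j=\dv(\nabla H_j(\nabla u_j))-a_j(u)+h_j&\text{in }\Omega\times(0,\infty)\\
\;\;\;u_j=0&\text{on }\partial\Omega\times(0,\infty)
\end{cases}
\ee
$(j=1,\dots,N)$.

\par Awi, Hynd and Mawi \cite{AHM} set out to identify games whose equilibria can be approximated by such flows or by their Ces\`aro means $\frac1t\int_0^tu(s)ds$. The functionals \eqref{costs} are their model case in function spaces. They proved that if
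\be\label{mon}
\sum_{j=1}^N(a_j(z)-a_j(y))(z_j-y_j)\ge0\qquad(z,y\in\R^N),
\ee
then for all uniformly convex $H_j$ and all $h_j$ there is exactly one equilibrium, and \eqref{flow} converges to it exponentially fast. This leaves open the question of which couplings the method can actually handle.

\par The answer involves a one parameter family of conditions. For $1\le p<\infty$, we will say that $a$ is {\it $p$-monotone} if there are weights $\lambda_1,\dots,\lambda_N>0$ such that
\be\label{pmon}
\sum_{j=1}^N\lambda_j|w_j|^{p-2}w_j\,(Da(z)w)_j\ge0
\ee
for all $z\in\R^N$ and all $w\in\R^N$ with nonzero entries. We will say that $a$ is {\it $\infty$-monotone} if there are weights $\lambda_1,\dots,\lambda_N>0$ such that
\be\label{infmon}
\sum_{k\ne j}\lambda_k|\partial_{z_k}a_j(z)|\le\lambda_j\,\partial_{z_j}a_j(z)
\ee
for all $z$ and $j$. These conditions express that the flow of $\dot z=-a(z)$ does not expand a weighted $\ell^p$ distance. The case $p=2$ with equal weights is \eqref{mon}. We will show that any one of these conditions is enough for the conclusion of \cite{AHM}, and that one of them has to hold.

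\subsection{Two examples}
Let $G(t)=\log\cosh t$ and $m\ge2$, and fix $0<r_1<\dots<r_m$ and $\beta_1,\dots,\beta_m>0$. Consider two players with
$$
F_1(z)=\sum_{k=1}^mG(z_1-r_kz_2)\quad\text{and}\quad F_2(z)=\sum_{k=1}^m\beta_kG(z_1-r_kz_2).
$$
Here
$$
Da(z)w=\sum_{k=1}^mG''(z_1-r_kz_2)\,(w_1-r_kw_2)\,(1,-\beta_kr_k).
$$
Only the $k$th term survives as $z\to\infty$ along the line $z_1=r_kz_2$. Thus \eqref{pmon} is equivalent to
$$
(w_1-r_kw_2)\left(\lambda_1|w_1|^{p-2}w_1-\lambda_2\beta_kr_k|w_2|^{p-2}w_2\right)\ge0\qquad(k=1,\dots,m),
$$
which holds exactly when the second factor vanishes at $w=(r_k,1)$. Condition \eqref{infmon} would require $\lambda_1=r_k\lambda_2$ for every $k$, so it never holds. Our results therefore show that the method of \cite{AHM} succeeds for all $H_j$ and $h_j$ precisely when the coefficients follow a power law
$$
\beta_k=Cr_k^{p-2}\qquad(k=1,\dots,m)
$$
with $p\ge1$. The hypothesis \eqref{mon} detects only the case $\beta_k\equiv1$.

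\par For instance, take $r=(1,2,4)$. If $\beta=(1,2,4)$, the flow always converges to a unique equilibrium. If $\beta=(1,2,5)$, some choices of $H_j,h_j$ give several equilibria and some give periodic solutions. In both cases $Da(z)$ has positive diagonal entries and positive determinant at every $z$. So the two cannot be told apart by the usual stability analysis with frozen coefficients.

\par This family contains, for each finite $p$, a coupling which is $p$-monotone for that exponent only. For the remaining exponent, take
$$
F_1(z)=G(z_1-z_2)\quad\text{and}\quad F_2(z)=\tfrac12(z_1-z_2)^2.
$$
Then \eqref{infmon} holds with equal weights, while \eqref{pmon} would force $\lambda_1G''\equiv\lambda_2$.

\subsection{The setting and the main results}
From now on, $\Omega$ is fixed and $d\ge2$. We assume that
\be\label{assump}
\begin{cases}
F_j\text{ is smooth, convex in $z_j$, and }|F_j(z)|\le C(1+|z|^2)\text{ for each $j$},\\
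Da\text{ is bounded, and}\\
a\text{ is connected.}
\end{cases}
\ee
{\it Connected} means that there is no nonempty proper set $S$ of players such that $a_j$ is independent of $z_k$ for all $j\in S$ and $k\notin S$. Remark \ref{blocks} explains how to drop this hypothesis from our first theorem.

\par By {\it data} we mean functions $h_1,\dots,h_N\in L^2(\Omega)$ and smooth $H_1,\dots,H_N:\R^d\to\R$ with
\be\label{elliptic}
\theta I\le D^2H_j\le\theta^{-1}I
\ee
for some $\theta\in(0,1]$. This is the class of data used in section 4.2 of \cite{AHM}. Our principal result is the following.

\begin{thm}\label{thm1}
Assume \eqref{assump}. The following are equivalent.
\begin{enumerate}[$(i)$]
\item $a$ is $p$-monotone for some $p\in[1,\infty]$.
\item For all data, there are a Nash equilibrium $v$ and constants $C,c>0$ such that every solution of \eqref{flow} satisfies
$$
\|u(t)-v\|_{L^2}\le Ce^{-ct}\|u(0)-v\|_{L^2},\qquad t\ge0.
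$$
\item For all data, the Ces\`aro means of all solutions of \eqref{flow} converge weakly to the same limit.
\item For all data, $f_1,\dots,f_N$ has at most one Nash equilibrium.
\end{enumerate}
\end{thm}

\par A flow can still be useful when there are several equilibria, as long as it leads to one of them. The standard example is a weighted potential game \cite{MS}. We will say that $a$ has a {\it signed potential} if there are nonzero numbers $\gamma_1,\dots,\gamma_N$ and a function $P$ with
$$
\gamma_ja_j=\partial_{z_j}P\qquad(j=1,\dots,N),
$$
and a {\it weighted potential} if the $\gamma_j$ can be taken positive. Multiplying $f_j$ by a constant $\tau_j>0$ leaves the equilibria unchanged and multiplies the right hand side of the $j$th equation in \eqref{flow} by $\tau_j$. We refer to $\tau_1,\dots,\tau_N$ as {\it speeds}. Our second result states that weighted potential games are the only further case in which the flow is reliable at all speeds, and that averaging does not help in the other cases.

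\begin{thm}\label{thm2}
Assume \eqref{assump}.
\begin{enumerate}[$(i)$]
\item Suppose $a$ is $p$-monotone for some $p\in[1,\infty]$ or has a weighted potential. Then for all data and speeds, every solution which is bounded in $L^2(\Omega)^N$ approaches the set of Nash equilibria in $L^2(\Omega)^N$ as $t\to\infty$.
\item Otherwise, there are data and speeds for which the flow has a time periodic solution whose Ces\`aro mean converges to a point that is not a Nash equilibrium. If $a$ has no signed potential, the speeds can be prescribed arbitrarily.
\end{enumerate}
\end{thm}

\par The counterexamples use the freedom to choose $H_j$, and we do not characterize the couplings which behave well for the single choice $H_j(\xi)=\frac12|\xi|^2$. Nor do we treat $d=1$, or claim that the periodic solutions are stable.

\par Section \ref{ConvSect} contains the convergence statements. In section \ref{NetSect} we consider a finite dimensional model in which each player controls a resistor network. By duality, if no such model is unstable then $a$ admits a Lyapunov function which is a sum of convex functions of one variable. Scale invariance then produces one made of powers, and this is the source of the exponent $p$. In section \ref{PDESect} we transplant unstable networks into \eqref{flow} and apply bifurcation theory. There we also show that an irreducible linear reaction is stable under all inhomogeneous diffusions only if it has a diagonal quadratic Lyapunov function (Corollary \ref{Turing}). An approximation argument is left to the appendix.

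\par As for earlier work, weighted monotonicity and the associated gradient dynamics go back to Rosen \cite{Rosen}; see also Fl\aa m \cite{Flam}. Monotone game flows have recently been developed in metric spaces and spaces of measures \cite{CHS,WC}. Aminzare and Sontag \cite{AS} observed that contractivity in a weighted $\ell^p$ norm survives the addition of linear diffusion, and that exponents other than $2$ can be useful. The implication $(i)\Rightarrow(ii)$ of Theorem \ref{thm1} adapts their idea, and our contribution lies in the converse statements. The converse results we know of are finite dimensional. Harks \cite{Harks} relates monotonicity to the stability of Frank--Wolfe dynamics in congestion games, and Ghosh \cite{Ghosh} gives sharp conditions for best response dynamics in several classes of games. Duality is used to prove that a stability test is exact in \cite{BBP} and \cite{KS}. The way $\ell^p$ norms emerge below is reminiscent of Krivine's theorem \cite{Krivine} and of catalytic majorization \cite{AN}. Finally, the approximation of networks by elliptic operators is a known device \cite{CS,CdV}, although we prove the version that we need.

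\section{Convergence theorem}\label{ConvSect}
Here we record some standard facts about parabolic equations and use them to prove the positive halves of Theorems \ref{thm1} and \ref{thm2}.

\subsection{Background on parabolic equations}
The system \eqref{flow} is a Lipschitz perturbation of the gradient flow of a convex functional on $L^2(\Omega)^N$. By Chapter III of \cite{Brezis}, it has a unique solution $u(t)=\Phi_tu^0$ for each $u^0\in L^2(\Omega)^N$, and $(\Phi_t)_{t\ge0}$ is a semigroup of Lipschitz maps. Moreover, $u\in L^2_{loc}([0,\infty);H^1_0)$ and $\partial_tu\in L^2_{loc}((0,\infty);L^2)$. Since $f_j$ is convex in $v_j$, the rest points of $\Phi_t$ are the Nash equilibria. We will also need the following bounds \cite{Nash,Aronson}.

\begin{theorem}[Nash's estimates]
Let $A(x,t)$ be a measurable symmetric matrix with $\theta I\le A\le\theta^{-1}I$. The evolution operator $S(t,s)$ of $\partial_tw=\dv(A\nabla w)$ with zero boundary values has norm at most $1$ on each $L^q(\Omega)$, and
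$$
\|S(t,s)\|_{L^q\to L^r}\le C(d,\theta)\,(t-s)^{-\frac d2\left(\frac1q-\frac1r\right)}\qquad(1\le q\le r\le\infty).
$$
\end{theorem}

\subsection{Convergence to equilibrium}
\begin{prop}\label{suff}
If $a$ is $p$-monotone for some $p\in[1,\infty]$, then statement $(ii)$ of Theorem \ref{thm1} holds.
\end{prop}
\begin{proof}
The difference $w$ of two solutions satisfies a linear system
\be\label{linear}
\partial_tw_j=\dv(A_j(x,t)\nabla w_j)-(M(x,t)w)_j.
\ee
Here $A_j$ is an average of values of $D^2H_j$ and $M$ is an average of values of $Da$. In particular, $M(x,t)$ satisfies \eqref{pmon} or \eqref{infmon}.

\par Let $U(t,s)$ be the evolution operator of \eqref{linear}, and let $S(t,s)$ be that of the uncoupled system with $M=0$. By Duhamel's formula and Nash's estimates, $U(s+t,s)$ is bounded on every $L^q$, and it is bounded from $L^q$ to $L^r$ when $t>0$ and $0\le\frac d2(\frac1q-\frac1r)<1$. These bounds are independent of $s$. Composing finitely many of them gives
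\be\label{smoothing}
\|U(s+1,s)\|_{L^1\to L^\infty}\le C.
\ee

\par We claim that bounded solutions of \eqref{linear} decay exponentially in $L^p$. When $1<p<\infty$, we test with $\lambda_j|w_j|^{p-2}w_j$; for $p<2$ we use $\lambda_j(w_j^2+\epsilon)^{p/2-1}w_j$ and send $\epsilon\to0$. By \eqref{pmon} and Poincar\'e's inequality,
$$
\frac{d}{dt}\sum_{j=1}^N\lambda_j\int_\Omega|w_j|^pdx\le-\frac{4(p-1)\theta}{p}\sum_{j=1}^N\lambda_j\int_\Omega\big|\nabla|w_j|^{p/2}\big|^2dx\le-c\sum_{j=1}^N\lambda_j\int_\Omega|w_j|^pdx.
$$

\par For $p=1$ and $p=\infty$, we use the norms $\sum_j\lambda_j\|w_j\|_{L^1}$ and $\max_j\|w_j\|_{L^\infty}/\lambda_j$, respectively. When $p=1$, letting $w$ tend to the $k$th coordinate vector in \eqref{pmon} with suitable signs gives $\sum_{j\ne k}\lambda_j|M_{jk}|\le\lambda_kM_{kk}$. So in both cases, multiplication by $K-M$ has norm at most $K$, provided the constant $K$ exceeds all diagonal entries of $M$. Nash's estimates and the exponential decay of $S$ in $L^2$ provide $T$ such that $\|S(s+T,s)\|\le\frac12$ for all $s$. Now expand $e^{KT}U(s+T,s)$ in its Duhamel series with perturbation $K-M$. This gives
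$$
\|U(s+T,s)\|\le e^{-KT}\Big(\frac12+\sum_{n\ge1}\frac{(KT)^n}{n!}\Big)=1-\frac12e^{-KT},
$$
and the claim follows.

\par Combining the claim with \eqref{smoothing}, we find $\|U(t,s)\|_{L^2\to L^2}\le Ce^{-c(t-s)}$. The constants do not depend on the two solutions, so
$$
\|\Phi_tu^0-\Phi_t\tilde u^0\|_{L^2}\le Ce^{-ct}\|u^0-\tilde u^0\|_{L^2}.
$$
For large $T$, the map $\Phi_T$ then has a unique fixed point $v$. As $\Phi_tv$ is also fixed by $\Phi_T$, $v$ is a rest point. We conclude by choosing $\tilde u^0=v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}$(i)$]
A change of speeds replaces $a$ with $\tau a:=(\tau_1a_1,\dots,\tau_Na_N)$ and rescales the data. This preserves $p$-monotonicity and the existence of a weighted or signed potential. So we may take $\tau_j=1$, and by Proposition \ref{suff} we may assume that $a$ has a weighted potential. Then
$$
\frac{d}{dt}\int_\Omega P(u)+\sum_{j=1}^N\gamma_j\big(H_j(\nabla u_j)-h_ju_j\big)\,dx=-\sum_{j=1}^N\gamma_j\|\partial_tu_j\|_{L^2}^2.
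$$
If $u$ is bounded in $L^2$, it follows that $u(t)$ is bounded in $H^1_0$ for $t\ge1$ and that $\int_1^\infty\|\partial_tu\|_{L^2}^2dt<\infty$. Hence the orbit is precompact in $L^2$. If $u(t_n)\to v$ with $t_n\to\infty$, then $\Phi_tv=\lim u(t_n+t)=v$ for every $t$.
\end{proof}

\section{Finite dimensional networks}\label{NetSect}
This section concerns only the bounded set of matrices
$$
\cM:=\{Da(z):z\in\R^N\}.
$$
We will use that $a$ is connected, but not the convexity of $F_j$.

\subsection{Where the exponent comes from}
First we note that the weights in \eqref{pmon} cannot degenerate.

\begin{lem}\label{weights}
If \eqref{pmon} holds with nonnegative weights which are not all zero, then all of the weights are positive.
\end{lem}
\begin{proof}
Suppose $\lambda_k=0$ and $M\in\cM$. The left hand side of \eqref{pmon} is a nonnegative affine function of $w_k$, so $\sum_j\lambda_j|w_j|^{p-2}w_jM_{jk}=0$. Reversing the sign of one $w_j$ shows that $M_{jk}=0$ whenever $\lambda_j>0$. This contradicts connectedness for $S=\{j:\lambda_j>0\}$.
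\end{proof}

The next lemma is the key step of the paper.

\begin{lem}\label{exponent}
Suppose $a$ is not $p$-monotone for any $p\in[1,\infty]$. Then there are $\sigma>0$, $n\ge1$, numbers $\mu_i>0$, matrices $M^i\in\cM$ and vectors $w^i\in\R^N$ with nonzero entries $(i=1,\dots,n)$ such that
\be\label{levels}
\sum_{i:\;|w^i_j|\ge t}\mu_i\,\sgn(w^i_j)\,\big((M^i+\sigma)w^i\big)_j\le0
\ee
for all $t>0$ and $j=1,\dots,N$.
\end{lem}
\begin{proof}
We start by using the failure of \eqref{infmon}. For $\ell\in[0,\infty)^N$, set
$$
T_j(\ell):=K\ell_j+\sup_{M\in\cM}\Big(\sum_{k\ne j}|M_{jk}|\ell_k-M_{jj}\ell_j\Big),
$$
where $K>\sup_{M,j}|M_{jj}|$. Brouwer's theorem, applied to $T/\sum_jT_j$ on the unit simplex, gives $\ell\ne0$ and $\eta\in\R$ with $T(\ell)=(K+\eta)\ell$. If $\ell_j=0$, then $M_{jk}\ell_k=0$ for all $k$ and $M$. So every $\ell_j$ is positive, by connectedness. Since \eqref{infmon} fails, $\eta>0$. We can therefore choose $\rho\in(0,1)$, and for each $j$ a matrix $\bar M^j\in\cM$ and a vector $\bar w^j$, such that
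\be\label{caps}
\bar w^j_j=\ell_j,\qquad|\bar w^j_k|=\rho\ell_k\quad(k\ne j),\qquad(\bar M^j\bar w^j)_j<0.
\ee

\par Now suppose the lemma is false. Fix $\sigma>0$ and a finite set $\mathcal P$ of pairs $(M,w)$, where $M\in\cM$ and $w$ has nonzero entries. For these pairs, \eqref{levels} is a finite system of linear inequalities in $\mu$, indexed by $j$ and by the values $t$ of $|w_j|$. It has no nonzero solution $\mu\ge0$. By the minimax theorem, there are multipliers $\nu_{j,t}\ge0$ for which the corresponding combination of the left hand sides has all of its coefficients positive. In other words, the odd nondecreasing functions $\psi_j(r)=\sgn(r)\sum_{t\le|r|}\nu_{j,t}$ satisfy
\be\label{finitepsi}
\sum_{j=1}^N\psi_j(w_j)\big((M+\sigma)w\big)_j>0\qquad((M,w)\in\mathcal P).
\ee
Write $\Psi(t):=\sum_j\psi_j(t\ell_j)$. After adding a small multiple of $\sgn$ to each $\psi_j$ and rescaling, we may assume $\Psi(1)=1$.

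\par If $\sigma$ is small and $\mathcal P$ contains the pairs $(\bar M^j,t\bar w^j)$ for some $t>0$, then \eqref{caps} and \eqref{finitepsi} give $\psi_j(t\ell_j)\le C\sum_{k\ne j}\psi_k(\rho t\ell_k)$. Thus
\be\label{doubling}
\Psi(t)\le C\Psi(\rho t),
\ee
with $C$ independent of $t$, $\sigma$ and $\mathcal P$. It follows that each value $\psi_j(r)$ is eventually bounded as $\mathcal P$ increases and $\sigma\to0$. By Tychonoff's theorem, a subnet converges pointwise. Its limit belongs to the set $\mathcal S$ of all $N$-tuples $\psi$ of odd nondecreasing functions with $\Psi(1)=1$ and
\be\label{psi}
\sum_{j=1}^N\psi_j(w_j)(Mw)_j\ge0
\ee
for all $M\in\cM$ and all $w$ with nonzero entries.

\par Every element of $\mathcal S$ satisfies \eqref{doubling} for all $t>0$. So $\mathcal S$ is nonempty, convex, and compact in the topology of pointwise convergence. The map
$$
\psi\mapsto\psi(2\,\cdot)/\Psi(2)
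$$
is continuous from $\mathcal S$ to itself, as $\Psi(2)\ge1$. By the Schauder--Tychonoff theorem it has a fixed point $\psi$. Writing $\Psi(2)=2^{p-1}$ with $1\le p<\infty$, we have $\psi(2r)=2^{p-1}\psi(r)$. As a result,
$$
\int_1^2\psi_j(rt)\,r^{-p}dr=\lambda_j|t|^{p-2}t\quad(t\ne0),\qquad\text{where}\quad\lambda_j:=\int_1^2\psi_j(r)\,r^{-p}dr.
$$
The numbers $\lambda_j$ are nonnegative and not all zero. Applying \eqref{psi} to $rw$ and integrating against $r^{-p-1}dr$ over $[1,2]$ gives \eqref{pmon}. By Lemma \ref{weights}, $a$ is $p$-monotone, which is a contradiction.
\end{proof}

\subsection{Networks with negative determinant}
A {\it network} consists of sites $i=1,\dots,n$ with masses $\mu_i>0$ and matrices $M^i\in\cM$, together with {\it groundings} $g^j_i>0$ and {\it conductances} $c^j_{il}=c^j_{li}\ge0$ for each player $j$. We require that for each $j$, the pairs $\{i,l\}$ with $c^j_{il}>0$ form a forest. This restriction is what will allow us to include $d=2$.

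\par We call the pairs $(i,j)$ {\it nodes}. For $y=(y^i_j)\in\R^{nN}$, define
$$
(Ay)^i_j:=\frac1{\mu_i}\Big(g^j_iy^i_j+\sum_{l\ne i}c^j_{il}(y^i_j-y^l_j)\Big)\quad\text{and}\quad(My)^i:=M^iy^i.
$$
Note that $A$ is symmetric and positive definite for the inner product $\sum_i\mu_i\,y^i\cdot\tilde y^i$. We call $L=A+M$ a {\it network matrix}. By changing the groundings, we may add to $L$ any nonnegative diagonal matrix, or any sufficiently small diagonal matrix, and still have a network matrix.

\begin{prop}\label{negdet}
If $a$ is not $p$-monotone for any $p\in[1,\infty]$, there is a network matrix with negative determinant.
\end{prop}
\begin{proof}
For each triple $(\mu_i,M^i,w^i)$ from Lemma \ref{exponent}, we add the triple $(\mu_i,M^i,-w^i)$. These will be the sites. Set
$$
b^i_j:=-\mu_i\big((M^i+\tfrac\sigma2)w^i\big)_j.
$$
By \eqref{levels}, the sum of $b^i_j$ over $\{i:w^i_j\ge t\}$ is positive whenever $t>0$ and this set is nonempty.

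\par For each $j$, list the sites with $w^i_j>0$ as $i_1,\dots,i_m$ in decreasing order of $w^i_j$, breaking ties in decreasing order of $b^i_j$. The partial sums $S_k=b^{i_1}_j+\dots+b^{i_k}_j$ are concave in $k$ along each group of ties, and they are positive at the end of each group. So they are all positive. We list the sites with $w^i_j<0$ in the same way with all signs reversed. After a small perturbation of the vectors $w^i$, each of these $2N$ lists is strictly ordered, and the recomputed partial sums keep their signs.

\par In each list, let player $j$ join $i_k$ to $i_{k+1}$ by the conductance $S_k/(w_j^{i_k}-w_j^{i_{k+1}})>0$, and give the last site the grounding $S_m/w_j^{i_m}>0$. With these choices, $\mu_i(Aw)^i_j=b^i_j$ at every node. Finally, add the grounding $\mu_i\sigma/4$ at every node $(i,j)$. We obtain a network matrix with $Lw=-\frac\sigma4w$.

\par The coefficients of the monic polynomial $t\mapsto\det(L+t)$ are sums of principal minors of $L$. Since it vanishes at $t=\sigma/4$, some principal minor is negative. Adding a large grounding at each node outside of this minor makes the whole determinant negative.
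\end{proof}

\subsection{Networks which oscillate}
A {\it chain} from $j_0$ to $j_m$ is a sequence of players $j_0,\dots,j_m$ with $j_{l-1}\ne j_l$, along with matrices $M^1,\dots,M^m\in\cM$. To a chain we attach the products
$$
X=\prod_{l=1}^mM^l_{j_{l-1}j_l}\quad\text{and}\quad Y=\prod_{l=1}^mM^l_{j_lj_{l-1}}.
$$
Reversing the chain exchanges $X$ and $Y$. By connectedness, there is a chain with $X\ne0$ from any player to any other. The following is a version of Kolmogorov's criterion for reversibility.

\begin{lem}\label{Kolm}
Fix $j_0$. If $X=Y$ for every chain from $j_0$ to itself, then $a$ has a signed potential.
\end{lem}
\begin{proof}
For $k\ne j_0$, choose a chain from $j_0$ to $k$ with products $X_k\ne0$ and $Y_k$. Closing it up with a chain that has $X\ne0$ shows $Y_k\ne0$. Set $X_{j_0}=Y_{j_0}=1$ and $\gamma_k=X_k/Y_k$. Given $j\ne k$ and $M\in\cM$, we go from $j_0$ to $j$, step to $k$ using $M$, and return along the reversed chain. This gives $X_jM_{jk}Y_k=Y_jM_{kj}X_k$. That is, $\gamma_jM_{jk}=\gamma_kM_{kj}$, so $(\gamma_1a_1,\dots,\gamma_Na_N)$ is a gradient.
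\end{proof}

\begin{lem}\label{nonreal}
Suppose $a$ is not $p$-monotone for any $p\in[1,\infty]$ and has no weighted potential. Then for some speeds $\tau$, the coupling $\tau a$ has a network matrix with a nonreal eigenvalue of negative real part. If $a$ has no signed potential, this is true for all speeds.
\end{lem}
\begin{proof}
Take $L$ from Proposition \ref{negdet}, and perturb its diagonal so that its eigenvalues are simple. As $\det L<0$, one of them is a negative number $\nu_0$. The associated spectral projection $\Pi$ has trace $1$, so $\Pi_{ee}\ne0$ at some node $e=(i_0,j_0)$. We write $D_e$ for the diagonal matrix whose only nonzero entry is a $1$ at $e$.

\par Each chain starting at $j_0$ defines a network with $m$ sites of unit mass. Site $l$ carries $M^l$, player $j_l$ joins sites $l$ and $l+1$ by a unit conductance $(1\le l<m)$, and all groundings equal a large number $g$. Let $L^c$ be its matrix, let $\alpha=(1,j_0)$ and $\alpha'=(m,j_m)$ be its end nodes, and set $T=(L^c-\nu_0)^{-1}$. A walk from $\alpha$ to $\alpha'$ along entries of $L^c$ has to cross all $m-1$ conductances and change player at each site. So it has at least $2m-1$ steps, and only one walk has exactly this many. The Neumann series then gives
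\be\label{transfer}
T_{\alpha\alpha'}=(-1)^mXg^{-2m}+O(g^{-2m-1}),\qquad T_{\alpha'\alpha}=(-1)^mYg^{-2m}+O(g^{-2m-1}).
\ee

\par {\it Case 1: $a$ has no signed potential.} Our hypotheses then also hold for $\tau a$, so it is enough to consider unit speeds. By Lemma \ref{Kolm} and \eqref{transfer}, there is a chain from $j_0$ to itself and a value of $g$ for which $T_{\alpha\alpha'}\ne T_{\alpha'\alpha}$.

\par Take three copies of the network of $L$ and three copies of the chain, indexed by $k\in\mathbb Z/3$. Let player $j_0$ join the node $e$ of copy $k$ to the node $\alpha$ of chain $k$ and to the node $\alpha'$ of chain $k-1$, with a small conductance $\delta$. No cycle is created, because $j_1\ne j_0$. Set $\zeta=\exp(2\pi\mathrm i/3)$. The vectors which equal $\zeta^ky$ on copy $k$ and $\zeta^ky'$ on chain $k$ form an invariant subspace, and on it the eigenvalue equation reads
\begin{align*}
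(L+2\delta\mu_{i_0}^{-1}D_e-\nu)y&=\delta\mu_{i_0}^{-1}(y'_\alpha+\bar\zeta y'_{\alpha'})\mathbf 1_e,\\
(L^c+\delta D_\alpha+\delta D_{\alpha'}-\nu)y'&=\delta y_e(\mathbf 1_\alpha+\zeta\mathbf 1_{\alpha'}).
\end{align*}
When $\delta=0$, $\nu_0$ is a simple eigenvalue of this problem. It continues to an eigenvalue $\nu=\nu_0+O(\delta)$. Eliminating $y'$ shows that $\nu$ is an eigenvalue of $L+\epsilon D_e$, where
$$
\mu_{i_0}\epsilon=2\delta-\delta^2\big(T_{\alpha\alpha}+T_{\alpha'\alpha'}+\zeta T_{\alpha\alpha'}+\bar\zeta T_{\alpha'\alpha}\big)+O(\delta^3).
$$
The eigenvalue of $L+\epsilon D_e$ near $\nu_0$ is a power series $\nu_0+\Pi_{ee}\epsilon+\cdots$ with real coefficients. Therefore,
$$
\im\nu=-\frac{\sqrt3\,\Pi_{ee}}{2\mu_{i_0}}(T_{\alpha\alpha'}-T_{\alpha'\alpha})\,\delta^2+O(\delta^3),
$$
which is nonzero for small $\delta>0$.

\par {\it Case 2: $a$ has a signed potential.} The numbers $\gamma_j$ then take both signs. Choose a chain with $Y\ne0$ from $j_0$ to a player $j_m$ with $\gamma_{j_0}\gamma_{j_m}<0$, and choose $g$ so that $T_{\alpha'\alpha}\ne0$. Join $e$ to $\alpha$ by a small conductance $\delta$. The resulting network matrix $L'$ has a simple eigenvalue $-\sigma<0$ near $\nu_0$. Its eigenvector $y$ satisfies $y_e\ne0$ and $y_{\alpha'}=\delta y_e(T_{\alpha'\alpha}+O(\delta))\ne0$. So there are speeds with
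\be\label{neutral}
\sum_{i,j}\frac{\gamma_j\mu_i}{\tau_j}(y^i_j)^2=0.
\ee

\par Let $L''$ be obtained from $L'+\sigma$ by multiplying row $(i,j)$ by $\tau_j$. This is a network matrix for $\tau a$, and its kernel is spanned by $y$. Since $L'$ becomes symmetric when row $(i,j)$ is multiplied by $\gamma_j\mu_i$, the left kernel of $L''$ is spanned by $y^*=(\gamma_j\mu_iy^i_j/\tau_j)$. By \eqref{neutral}, the eigenvalue $0$ has algebraic multiplicity $r\ge2$. The adjugate of $L''$ is a nonzero multiple of $y\otimes y^*$, so its $(e,e)$ entry is nonzero. Hence
$$
\det(L''+\epsilon D_e-\nu)=c_1\nu^r(1+O(\nu))+c_2\epsilon(1+O(\nu))
$$
with real $c_1,c_2\ne0$. As $\epsilon\to0$ with the sign of $c_1c_2$, there is a root $\nu\to0$ whose argument tends to $\pi/r$. This root is not real. Subtracting a fixed small multiple of the identity makes its real part negative.
\end{proof}

We will say that a family of real operators $L_s$ satisfies the {\it Hopf condition} at $s_0>0$ if
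\be\label{Hopf}
\begin{cases}
L_{s_0}\text{ has algebraically simple eigenvalues }\pm\mathrm i\omega\text{ with }\omega>0,\\
L_{s_0}\text{ has no other eigenvalue on the imaginary axis, and}\\
\text{the continuation $\nu(s)$ of $\mathrm i\omega$ satisfies }\re\nu'(s_0)\ne0.
\end{cases}
\ee

\begin{prop}\label{netHopf}
If some network matrix has a nonreal eigenvalue with negative real part, there is a network for which $sA+M$ satisfies the Hopf condition.
\end{prop}
\begin{proof}
Let $\nu_1,\nu_2,\dots$ be the eigenvalues of the given matrix. The product of the squared differences of the sums $\nu_k+\nu_l$ $(k\le l)$ is a polynomial in its diagonal entries. It is nonzero when these entries are $3K,3^2K,\dots$ and $K$ is large. So after a small change of the groundings, these sums are distinct. Then all eigenvalues are simple, and the nonreal eigenvalue $\nu$ with $\re\nu<0$ shares its real part only with $\bar\nu$. The same is true of its continuation $\nu(s)$ as an eigenvalue of $sA+M$, for $s$ near $1$.

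\par Set $\sigma(s):=-\re\nu(s)/s>0$. Suppose $\sigma$ were constant. Then $s(A+\sigma)+M$ would have two eigenvalues with sum zero for all $s$ in an interval. This is a polynomial condition, so it would hold for all $s$. However, all eigenvalues have positive real part when $s$ is large. So $\sigma'(s_0)\ne0$ for some $s_0$ near $1$. The family $s(A+\sigma(s_0))+M$ has an eigenvalue with real part $s(\sigma(s_0)-\sigma(s))$, and it satisfies \eqref{Hopf} at $s_0$.
\end{proof}

\section{Counterexamples in function spaces}\label{PDESect}
We now return to the functionals \eqref{costs}. The plan is to prescribe an equilibrium at which the linearized flow resembles a given network, and then to bifurcate from it.

\subsection{Linearization and bifurcation}
By a {\it configuration} we mean smooth $H_1,\dots,H_N$ satisfying \eqref{elliptic} for some $\theta$, and a function $v\in C^\infty(\overline\Omega)^N$ which vanishes on $\partial\Omega$. For each $s>0$, $v$ is a Nash equilibrium for the data
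\be\label{sdata}
sH_j\quad\text{and}\quad h_j=-s\dv(\nabla H_j(\nabla v_j))+a_j(v).
\ee
With these data and $u=v+w$, the system \eqref{flow} becomes $\partial_tw+\cF(w,s)=0$, where
\begin{align*}
\cF(w,s)&:=s\,\cN(w)+a(v+w)-a(v),\\
\cN_j(w)&:=-\dv\big(\nabla H_j(\nabla v_j+\nabla w_j)-\nabla H_j(\nabla v_j)\big).
\end{align*}
The linearization of $\cF$ at $w=0$ is $s\cA+\cB$. Here $(\cA w)_j=-\dv(D^2H_j(\nabla v_j)\nabla w_j)$ with zero boundary values, and $\cB$ is multiplication by $Da(v)$. We write $\cR=\cA^{-1}$, which is a compact operator on $L^2(\Omega)^N$. The generalized eigenfunctions that occur below are smooth by elliptic regularity. So eigenvalues and their multiplicities are the same in Lebesgue and H\"older spaces.

\par The next statement is proved in the appendix.

\begin{prop}\label{realize}
For any network, there is a linear isometry $J:\R^{nN}\to L^2(\Omega)^N$, for a suitable inner product on $\R^{nN}$, and a sequence of configurations such that
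$$
\cR_k\to JA^{-1}J^*\quad\text{and}\quad\cR_k\cB_k\to JA^{-1}MJ^*
$$
in operator norm. In each configuration, $H_1=\dots=H_N$ is radial.
\end{prop}

As a consequence,
\be\label{resolvent}
(s\cA_k+\cB_k)^{-1}=(s+\cR_k\cB_k)^{-1}\cR_k\to J(sA+M)^{-1}J^*
\ee
in norm, locally uniformly on the set of complex $s\ne0$ for which $sA+M$ is invertible. Recall that the nonzero eigenvalues of compact operators, counted with algebraic multiplicity, are continuous under norm convergence (Chapter IV of \cite{Kato}). We will also use two classical theorems; see \cite{Kras} for the first and section I.8 of \cite{Kiel} for the second.

\begin{theorem}[Krasnosel'skii's Theorem]
Let $\cK$ be a continuous compact map from a neighborhood of $0$ in a real Banach space into that space, with $\cK(0)=0$. Suppose $\cK$ is Fr\'echet differentiable at $0$, and $-s_0\ne0$ is a real eigenvalue of $\cK'(0)$ of odd algebraic multiplicity. Then $sy+\cK(y)=0$ has solutions with $y\ne0$ and $(y,s)$ arbitrarily close to $(0,s_0)$.
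\end{theorem}

\begin{theorem}[The Hopf Bifurcation Theorem]
Let $W\subset Z$ be real Banach spaces with $W$ continuously and densely embedded, and let $\cF:W\times\R\to Z$ be smooth with $\cF(0,s)=0$. Suppose $L_s=D_w\cF(0,s)$ satisfies \eqref{Hopf} and $-L_{s_0}$, with domain $W$, generates a compact analytic semigroup on $Z$. Let $\varphi$ be an eigenvector of $L_{s_0}$ for $\mathrm i\omega$. Then for small $\epsilon>0$ there are periodic solutions $w^\epsilon$ of $\dot w+\cF(w,s_\epsilon)=0$, with $s_\epsilon\to s_0$. After their periods are rescaled to $2\pi$,
$$
w^\epsilon(t)/\epsilon\to\re\big(\exp(-\mathrm it)\varphi\big)
$$
in $W$, uniformly in $t$, as $\epsilon\to0$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm1}}
\begin{proof}
Proposition \ref{suff} gives $(i)\Rightarrow(ii)$. The implications $(ii)\Rightarrow(iii)\Rightarrow(iv)$ are immediate, since equilibria are constant solutions. So let us suppose that $(i)$ fails.

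\par For the network of Proposition \ref{negdet}, $\det(s+A^{-1}M)$ is negative at $s=1$ and positive for large $s$. Thus $A^{-1}M$ has a negative eigenvalue of odd algebraic multiplicity. The nonreal eigenvalues of a real operator occur in conjugate pairs. So by Proposition \ref{realize}, there is a configuration for which $\cR\cB$, and hence $\cB\cR$, has an eigenvalue $-s_0<0$ of odd algebraic multiplicity.

\par By Schauder theory and the inverse function theorem, $\cN$ is a diffeomorphism between neighborhoods of $0$ in $\{w\in C^{2,1/2}(\overline\Omega)^N:w|_{\partial\Omega}=0\}$ and in $C^{0,1/2}(\overline\Omega)^N$. The map
$$
\cK(y):=a(v+\cN^{-1}(y))-a(v)
$$
is smooth and compact near $0$ in $C^{0,1/2}(\overline\Omega)^N$, and $\cK'(0)=\cB\cR$. Krasnosel'skii's Theorem provides $s>0$ and $y\ne0$ with $sy+\cK(y)=0$. Then $v$ and $v+\cN^{-1}(y)$ are distinct Nash equilibria for the data \eqref{sdata}, so $(iv)$ fails.
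\end{proof}

\begin{rem}
The proof shows that it is enough to assume $(iv)$ when each $h_j$ is smooth and $H_1=\dots=H_N$ is radial.
\end{rem}

\begin{rem}\label{blocks}
If $a$ is not connected, we can divide the players into the strongly connected classes of the relation ``$a_j$ depends on $z_k$.'' Then $Da$ is block triangular. Theorem \ref{thm1} remains true if $(i)$ is required of each diagonal block, with an exponent and weights that may depend on the block but not on $z$. Indeed, each diagonal block of \eqref{linear} then decays exponentially in $L^2$, and so does the full system by Duhamel's formula. Conversely, if one block violates $(i)$, we apply Proposition \ref{negdet} to it and give all other players large groundings and no conductances.
\end{rem}

\subsection{Proof of Theorem \ref{thm2}}
\begin{proof}
Only part $(ii)$ remains. We replace $a$ with $\tau a$ for the speeds given by Lemma \ref{nonreal}, and we take the network of Proposition \ref{netHopf}.

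\par We claim that for large $k$, the family $s\cA_k+\cB_k$ of Proposition \ref{realize} satisfies the Hopf condition. By \eqref{resolvent}, it has a simple eigenvalue $\nu_k(s)$ which is holomorphic in a complex disk around $s_0$ and converges there uniformly to $\nu(s)$. So the derivatives converge as well. It follows that there are real $s_k\to s_0$ with $\re\nu_k(s_k)=0$ and $\re\nu_k'(s_k)\ne0$. Since $\cA_k$ is self-adjoint, every imaginary eigenvalue of $s_k\cA_k+\cB_k$ has modulus at most $\sup|Da|$. By \eqref{resolvent}, such eigenvalues can accumulate only at the simple eigenvalues $\pm\mathrm i\omega$. This proves the claim. The same argument shows that the Hopf condition persists, with a nearby value of $s_0$, when the coefficients of $\cA$ and $\cB$ are changed by a uniformly small amount.

\par Fix a configuration which satisfies the Hopf condition, and let $\varphi$ be the eigenfunction. Next we arrange that $\cQ:=D_w^2\cF(0,s_0)[\varphi,\bar\varphi]$ is not identically zero. Its components are
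$$
\cQ_j=-s_0\dv\big(D^3H_j(\nabla v_j)[\nabla\varphi_j,\nabla\bar\varphi_j,\,\cdot\,]\big)+D^2a_j(v)[\varphi,\bar\varphi].
$$
Only countably many level sets of $\Delta v_j$ have positive measure. So after adding to each $v_j$ a small multiple of the solution of $-\Delta\phi=1$ in $H^1_0(\Omega)$, we may assume $\Delta v_j\ne0$ almost everywhere. Then there are $j$ and $x_0\in\Omega$ with $\nabla\varphi_j(x_0)\ne0$ and $D^2v_j(x_0)\ne0$. The real homogeneous quartic polynomial
$$
\Gamma(\xi):=|\nabla\varphi_j(x_0)\cdot\xi|^2\;\,\xi\cdot D^2v_j(x_0)\xi
$$
is nonzero, so the constant $\Gamma(\partial)\Gamma$ is positive.

\par Choose $\chi\in C_c^\infty(\R^d)$ which equals $\Gamma$ near $0$, and add
$$
\delta^{7/2}\chi\big((\xi-\nabla v_j(x_0))/\delta\big)
$$
to $H_j(\xi)$. This perturbation tends to $0$ in $C^{3,1/4}$ as $\delta\to0$. Hence the Hopf condition persists, and by Schauder estimates the suitably normalized eigenfunctions converge to $\varphi$ in $C^2(\overline\Omega)$. The only unbounded contribution to $\cQ_j(x_0)$ comes from the fourth derivatives of $H_j$, so
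$$
\cQ_j(x_0)=-\delta^{-1/2}\big(s_0\,\Gamma(\partial)\Gamma+o(1)\big).
$$
We fix a small $\delta$ for which $\cQ\ne0$.

\par Now we apply the Hopf Bifurcation Theorem with $Z=L^q(\Omega)^N$ and $W=(W^{2,q}\cap W^{1,q}_0)(\Omega)^N$, where $q>d$. Here $\cF$ is smooth because $W\subset C^1(\overline\Omega)^N$. Also $-(s_0\cA+\cB)$ generates a compact analytic semigroup, being a bounded perturbation of uncoupled elliptic operators with smooth coefficients. Let $m^\epsilon$ be the mean of $w^\epsilon$ over a period. The Ces\`aro mean of the solution $u=v+w^\epsilon$ converges to $v+m^\epsilon$. Averaging the equation over a period gives
$$
0=(s_\epsilon\cA+\cB)m^\epsilon+\frac{\epsilon^2}4\cQ+o(\epsilon^2)
$$
in $Z$. Therefore $m^\epsilon\ne0$ for small $\epsilon$, while $m^\epsilon\to0$ in $W$. As $s_0\cA+\cB$ is invertible, the only zeros of $\cF$ near $(0,s_0)$ have $w=0$. We conclude that $v+m^\epsilon$ is not a Nash equilibrium.
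\end{proof}

\subsection{An application to diffusion driven instability}
Turing \cite{Turing} discovered that diffusion can destabilize a stable reaction. For constant diffusivities, this leads to the question of when a matrix stays stable after any nonnegative diagonal matrix is added to it. A diagonal quadratic Lyapunov function is sufficient for this, but it is not necessary \cite{Cross}. It does become necessary once the diffusivities may depend on $x$.

\begin{cor}\label{Turing}
Let $d\ge2$ and let $B$ be an irreducible real $N\times N$ matrix. The following are equivalent.
\begin{enumerate}[$(i)$]
\item For all positive $\kappa_1,\dots,\kappa_N\in C^\infty(\overline\Omega)$, every solution of
$$
\partial_tw_j=\dv(\kappa_j\nabla w_j)-(Bw)_j
$$
with zero boundary values is bounded in $L^2(\Omega)^N$.
\item There is a positive diagonal matrix $\Lambda$ such that $\Lambda B+B^{T}\Lambda$ is positive semidefinite.
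\end{enumerate}
\end{cor}
\begin{proof}
If $(ii)$ holds, then $\int_\Omega w\cdot\Lambda w\,dx$ is nonincreasing. For the converse, we first check that if the linear map $a(z)=Bz$ is $p$-monotone for some $p$, then $(ii)$ holds. This combines the Gaussian averaging of Marcinkiewicz and Zygmund with the separation argument of \cite{BBP}.

\par Let $V$ be a positive definite matrix. If $p<\infty$, we average \eqref{pmon} over a centered Gaussian vector $w$ with covariance $V$ and get
$$
\sum_{j=1}^N\lambda_j\frac{\mathbb E|w_j|^p}{V_{jj}}(BV)_{jj}\ge0.
$$
If $p=\infty$, then \eqref{infmon} gives $(BV)_{jj}\ge0$ for any $j$ which maximizes $\sqrt{V_{jj}}/\lambda_j$. In either case, the convex cone formed by the diagonals of the matrices $BV$ misses the open negative orthant. So there is a nonzero $\lambda'\in[0,\infty)^N$ with $\sum_j\lambda_j'(BV)_{jj}\ge0$ for all $V$. Letting $V\to w\otimes w$ and using Lemma \ref{weights} gives $(ii)$.

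\par Consequently, if $(ii)$ fails, Proposition \ref{negdet} provides an invertible network matrix with a negative eigenvalue. By Remark \ref{smoothkappa}, \eqref{resolvent} holds for operators $\cA_k$ with smooth scalar diffusivities. So for large $k$, $\cA_k+B$ has an eigenvalue with negative real part, and $(i)$ fails.
\end{proof}

\appendix
\section{Approximating a network}
The purpose of this appendix is to prove Proposition \ref{realize}. A {\it step function} will be a function that is constant on each of finitely many disjoint open sets which cover $\Omega$ up to a null set. For a positive step function $\kappa$, let $R_\kappa$ be the inverse of $-\dv(\kappa\nabla\,\cdot\,)$ with zero boundary values. It is determined by
\be\label{variational}
\langle f,R_\kappa f\rangle=\sup_{w\in H^1_0(\Omega)}\int_\Omega2fw-\kappa|\nabla w|^2dx.
\ee
We denote by $\mathcal G$ the closure of the set of these operators in the operator norm of $L^2(\Omega)$. We also fix a closed cube $Q\subset\Omega$. All cubes will have sides parallel to the axes.

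\begin{lem}\label{forest}
Let $B_1,\dots,B_n$ be disjoint closed cubes in the interior of $Q$, and set $Iy=\sum_iy_i1_{B_i}$ for $y\in\R^n$. Let $E$ be the symmetric matrix with
$$
y\cdot Ey=\sum_ig_iy_i^2+\sum_{i<l}c_{il}(y_i-y_l)^2,
$$
where $g_i>0$, $c_{il}\ge0$, and the pairs with $c_{il}>0$ form a forest. Then $IE^{-1}I^*\in\mathcal G$.
\end{lem}
\begin{proof}
We first treat a regular grid. Divide $Q$ into congruent cubes $q_1,\dots,q_m$ and set $q_0=\Omega\setminus Q$. Give each face $e$ of the grid a conductance $c_e>0$. For $y\in\R^m$, set $\hat Iy=\sum_ry_r1_{q_r}$ and $y\cdot\hat Ey=\sum_ec_e[y]_e^2$, where $[y]_e$ is the jump of $\hat Iy$ across $e$. We claim that
\be\label{grid}
\hat I\hat E^{-1}\hat I^*\in\mathcal G.
\ee

\par Let $T_\epsilon$ be the set of points whose $\ell^\infty$ distance to the union of the faces is less than $\epsilon/2$. For small $\epsilon$, each core $q_r\setminus T_\epsilon$ is connected; for $r=0$ this uses $d\ge2$. For each face $e$, the layer $T_\epsilon$ contains a slab of thickness $\epsilon$ and cross section $|e|(1+O(\epsilon))$ which joins the two neighboring cores. The rest of $T_\epsilon$ has measure $O(\epsilon^2)$. Let $\kappa$ equal $\epsilon c_e/|e|$ on the slab of $e$, $\epsilon$ on the rest of $T_\epsilon$, and $K$ on the cores.

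\par As $K\to\infty$, \eqref{variational} decreases to the same supremum over the space $V_\epsilon$ of $H^1_0$ functions which are constant on each core. Denote this limit by $\langle f,R^\epsilon f\rangle$. All of these quadratic forms are weakly continuous on the unit ball of $L^2(\Omega)$. So the convergence is uniform by Dini's theorem, and $R^\epsilon\in\mathcal G$.

\par Functions in $V_\epsilon$ vanish on the core of $q_0$. Let $I_\epsilon y\in V_\epsilon$ minimize $\int\kappa|\nabla w|^2$ subject to taking the values $y$ on the other cores, and call the minimum $y\cdot E_\epsilon y$. With respect to this energy, $V_\epsilon$ is the orthogonal sum of the range of $I_\epsilon$ and the functions which vanish outside $T_\epsilon$. For the latter, Poincar\'e's inequality on cubes of side $3\epsilon$ gives
$$
\int_\Omega w^2dx\le C\epsilon^2\int_\Omega|\nabla w|^2dx\le C\epsilon\int_\Omega\kappa|\nabla w|^2dx.
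$$
Thus $R^\epsilon=I_\epsilon E_\epsilon^{-1}I_\epsilon^*+O(\epsilon)$. By truncation, $|I_\epsilon y|\le\max_r|y_r|$, and so $I_\epsilon\to\hat I$.

\par The Cauchy--Schwarz inequality across the slabs gives $E_\epsilon\ge(1-C\epsilon)\hat E$. For an upper bound, we use the local average of $\hat Iy$ over cubes of side $\epsilon$ as a competitor. It is affine on each slab and has gradient $O(|y|/\epsilon)$, so its energy is $y\cdot\hat Ey+O(\epsilon|y|^2)$. Hence $E_\epsilon\to\hat E$, which proves \eqref{grid}. By continuity, \eqref{grid} also holds when some $c_e$ vanish, provided $\hat E$ is positive definite.

\par Now we draw the edges of the forest as disjoint polygonal arcs in the interior of $Q$, each joining two of the cubes $B_i$ and otherwise avoiding them. This can be done one edge at a time, since the complement of the cubes and arcs stays connected as long as no cycle is formed. For a fine grid, let $Q_i$ consist of the grid cubes which meet $B_i$. Along each arc from $B_i$ to $B_l$ with $i<l$, add to $Q_i$ a string of grid cubes leading to $Q_l$. Let $Q_0$ consist of $q_0$ and the unused cubes which can be reached from it through faces of unused cubes, and attach each leftover group of cubes to an adjacent $Q_i$.

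\par Each $Q_i$ is connected through faces. As the mesh tends to zero, $Q_0$ exhausts the connected complement of the cubes and arcs. So eventually $Q_0$ shares a face with each $Q_i$, and $|Q_i\setminus B_i|\to0$ for $i\ge1$.

\par Put the conductance $c_{il}$ on one face between $Q_i$ and $Q_l$, and $g_i$ on one face between $Q_i$ and $Q_0$. Put $K$ on every face inside one of $Q_0,\dots,Q_n$, and $0$ on all other faces. Sending $K\to\infty$ in \eqref{grid} gives the assertion with $Q_i$ in place of $B_i$. We finish by sending the mesh to zero.
\end{proof}

\begin{proof}[Proof of Proposition \ref{realize}]
Multiplying all masses, groundings and conductances by a small constant does not change $A$. So we may choose disjoint closed cubes $B_i$ in the interior of $Q$ with $|B_i|=\mu_i$. Then $Jy=\sum_iy^i1_{B_i}$ is an isometry for the inner product $\sum_i\mu_i\,y^i\cdot\tilde y^i$, and $J^*$ takes averages over the cubes.

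\par Write $M^i=Da(z^i)$ and let $\bar v=\sum_iz^i1_{B_i}$. Then $J^*Da(\bar v)=MJ^*$. Applying Lemma \ref{forest} to each player shows that $JA^{-1}J^*$ is a norm limit of operators $R=\operatorname{diag}(R_{\kappa_1},\dots,R_{\kappa_N})$, with positive step functions $\kappa_j$. It is therefore enough to fix $\kappa_1,\dots,\kappa_N$ and find configurations with $\cR_k\to R$ and $\cR_k\cB_k\to R\,Da(\bar v)$.

\par Choose a smooth $\eta:\R\to(0,\infty)$ which is constant on $(-\infty,0]$ and near $+\infty$, and which satisfies $\eta(t)=t$ at all values $t$ of $\kappa_1,\dots,\kappa_N$. Define
$$
H^k(\xi):=\frac12\,\eta\Big(\frac{\log|\xi|}k\Big)|\xi|^2.
$$
This function is smooth, and $D^2H^k(\xi)=\eta(k^{-1}\log|\xi|)I+O(1/k)$ uniformly in $\xi$. So for large $k$, \eqref{elliptic} holds with $\theta$ independent of $k$.

\par Let $U_1,\dots,U_m$ be disjoint open sets which cover $\Omega$ up to a null set, and on each of which $\bar v$ and all $\kappa_j$ are constant. Take cutoff functions $\chi^k_l\in C_c^\infty(U_l)$ which equal $1$ on open subsets of measure at least $|U_l|-1/k$, and set
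$$
v^k_j:=\sum_{l=1}^m\chi^k_l\Big(\bar v_j+\frac1k\sin\big(e^{k\kappa_j}x_1\big)\Big)\in C_c^\infty(\Omega).
$$
On these open subsets, $|\nabla v^k_j|=k^{-1}e^{k\kappa_j}|\cos(e^{k\kappa_j}x_1)|$. Consequently, $k^{-1}\log|\nabla v_j^k|\to\kappa_j$ in measure. It follows that
$$
D^2H^k(\nabla v^k_j)\to\kappa_jI\quad\text{and}\quad Da(v^k)\to Da(\bar v)
$$
boundedly and in measure.

\par For $f\in L^2(\Omega)^N$, the energy estimate gives
\be\label{coeff}
\|\nabla(\cR_kf-Rf)_j\|_{L^2}\le C\big\|(D^2H^k(\nabla v^k_j)-\kappa_jI)\nabla(Rf)_j\big\|_{L^2}.
\ee
The right hand side tends to zero uniformly for $\|f\|_{L^2}\le1$, because $R$ is compact from $L^2$ to $H^1_0$. Thus $\cR_k\to R$ in norm. Finally, $\cB_k^*\to Da(\bar v)^T$ strongly and $R$ is compact, so $\cR_k\cB_k\to R\,Da(\bar v)$ in norm as well.
\end{proof}

\begin{rem}\label{smoothkappa}
When $Da$ is constant, we can instead approximate each $\kappa_j$ in measure by smooth functions with the same upper and lower bounds. The estimate \eqref{coeff} then gives the two limits of Proposition \ref{realize} for operators of the form $(\cA_kw)_j=-\dv(\kappa^k_j\nabla w_j)$ with smooth $\kappa^k_j>0$.
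\end{rem}

\begin{thebibliography}{99}

\bibitem{AS} Z. Aminzare and E. D. Sontag. Logarithmic Lipschitz norms and diffusion-induced instability. {\it Nonlinear Anal.}, 83:31--49, 2013.

\bibitem{Aronson} D. G. Aronson. Non-negative solutions of linear parabolic equations. {\it Ann. Scuola Norm. Sup. Pisa (3)}, 22:607--694, 1968.

\bibitem{AN} G. Aubrun and I. Nechita. Catalytic majorization and $\ell_p$ norms. {\it Comm. Math. Phys.}, 278:133--144, 2008.

\bibitem{AHM} R. Awi, R. Hynd, and H. Mawi. Continuous time approximation of Nash equilibria. arXiv:2009.06140, 2020.

\bibitem{BBP} G. P. Barker, A. Berman, and R. J. Plemmons. Positive diagonal solutions to the Lyapunov equations. {\it Linear and Multilinear Algebra}, 5:249--256, 1978.

\bibitem{Brezis} H. Br\'ezis. {\it Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.

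\bibitem{CS} M. Camar-Eddine and P. Seppecher. Closure of the set of diffusion functionals with respect to the Mosco-convergence. {\it Math. Models Methods Appl. Sci.}, 12:1153--1176, 2002.

\bibitem{CdV} Y. Colin de Verdi\`ere. Construction de laplaciens dont une partie finie du spectre est donn\'ee. {\it Ann. Sci. \'Ecole Norm. Sup. (4)}, 20:599--615, 1987.

\bibitem{CHS} L. Conger, F. Hoffmann, and G. Savar\'e. Dissipative evolutions in metric spaces. arXiv:2609.20998, 2026.

\bibitem{Cross} G. W. Cross. Three types of matrix stability. {\it Linear Algebra Appl.}, 20:253--263, 1978.

\bibitem{Flam} S. D. Fl\aa m. Paths to constrained Nash equilibria. {\it Appl. Math. Optim.}, 27:275--289, 1993.

\bibitem{Ghosh} A. Ghosh. Continuous best-response dynamics in concave games. arXiv:2612.39751, 2026.

\bibitem{Harks} T. Harks. Monotonicity, uniqueness and Frank--Wolfe dynamics in atomic splittable congestion games. arXiv:2607.17684, 2026.

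\bibitem{Kato} T. Kato. {\it Perturbation theory for linear operators}. Springer, second edition, 1976.

\bibitem{KS} A. Kharitenko and C. W. Scherer. On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities. arXiv:2210.14992, 2022.

\bibitem{Kiel} H. Kielh\"ofer. {\it Bifurcation theory: an introduction with applications to partial differential equations}. Springer, second edition, 2012.

\bibitem{Kras} M. A. Krasnosel'skii. {\it Topological methods in the theory of nonlinear integral equations}. Pergamon Press, 1964.

\bibitem{Krivine} J.-L. Krivine. Sous-espaces de dimension finie des espaces de Banach r\'eticul\'es. {\it Ann. of Math. (2)}, 104:1--29, 1976.

\bibitem{MS} D. Monderer and L. S. Shapley. Potential games. {\it Games Econom. Behav.}, 14:124--143, 1996.

\bibitem{Nash} J. Nash. Continuity of solutions of parabolic and elliptic equations. {\it Amer. J. Math.}, 80:931--954, 1958.

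\bibitem{Rosen} J. B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. {\it Econometrica}, 33:520--534, 1965.

\bibitem{Turing} A. M. Turing. The chemical basis of morphogenesis. {\it Philos. Trans. Roy. Soc. London Ser. B}, 237:37--72, 1952.

\bibitem{WC} G. Wang and L. Chizat. Local convergence of mean-field Langevin dynamics: from gradient flows to linearly monotone games. arXiv:2602.11999, 2026.

\end{thebibliography}

\end{document}
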